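\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newenvironment{pf}[1]{\par\medskip\noindent\textbf{#1:} }{\hfill$\square$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\PN}{P_{\N}}
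\newcommand{\QN}{Q_{\N}}
\newcommand{\dBL}{d_{\textup{BL}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Necessary and sufficient conditions for qualitative robustness of bootstrap approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bootstrap approximation is qualitatively robust if its distribution depends equicontinuously on the distribution of the data. \citet{Str} obtained this property for statistical operators which are continuous at the limiting distribution of an independent strong Varadarajan process, on a totally bounded space and under independent contamination. The case of an arbitrary contaminated process was left open. We settle this case on every Polish space and determine exactly when Hampel's theorem holds for the bootstrap. For the usual resampling schemes, continuity at a distribution $P$ guarantees robustness if and only if the ideal process is a weak Varadarajan process with limit $P$. Continuity everywhere guarantees robustness if and only if the averaged marginal distributions are tight, and then robustness holds for all sample sizes. Both statements are instances of one theorem for arbitrary Borel sets of continuity points. We also characterize the resampling schemes which preserve robustness. They include block bootstraps with any block length, and no mixing condition is needed. Finally, under tightness, every qualitatively robust permutation invariant estimator has a robust bootstrap approximation, even if no operator represents it.
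\end{abstract}

\textbf{AMS:} 60B10, 62G09, 62G35

\section{Introduction}

Data are rarely generated by the process which the statistician has in mind. They contain rounding errors and outliers, and these errors may come in bursts or depend on the rest of the sample. Qualitative robustness, introduced by \citet{Ham}, asks that such errors have little effect on the distribution of an estimator, uniformly in the sample size. Hampel's theorem derives it, for i.i.d.\ data, from the continuity of the statistical operator behind the estimator; see \citet{Miz} for general versions and converses. Dependent observations are treated by \citet{BFY}, \citet{Z15,Z16} and \citet{SH}. The last of these papers proves Hampel's theorem for Varadarajan processes, that is, for processes whose empirical measures converge to a deterministic limit. \citet{FFV} study uniformly continuous operators at stationary processes, where the limit may be random.

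In applications the distribution of an estimator is often replaced by a bootstrap approximation, computed by the method of \citet{Efr} or, for time series, by the block method of \citet{Kue} and \citet{LS}. This approximation is built from the same imperfect data, so its robustness has to be examined as well. For i.i.d.\ data this was done by \citet{CR} for uniformly continuous operators and by \citet{C11,C13} for continuous operators and compact sample spaces. Compactness is also assumed in the later bootstrap result of \citet{GC}.

The closest earlier work, and the most general one known to us, is \citet{Str}. Its main result, Theorem 2.2, assumes a totally bounded sample space, an independent strong Varadarajan process with limit $P$, an operator which is continuous at $P$, and continuous estimators. It yields robustness for large sample sizes against contaminated processes which are again independent. Theorems 2.6 and 2.7 of that paper concern the block bootstrap of bounded stationary sequences. They require a uniformly continuous operator, restricted block lengths, and $\alpha$-mixing rates for the ideal and for the contaminated process. The paper points out three limitations: total boundedness, the restriction to large sample sizes, and the structural assumptions on the contaminated process, whose removal it expects to be very hard.

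We remove all three, together with the independence and mixing assumptions on the ideal process, and we show that the conditions which remain are necessary. The positive results avoid limit theorems for the contaminated process. Instead, we couple the two samples and resample both with the same weights. Coupling the samples is the classical route to Hampel's theorem and is used in \citet{SH} and \citet{Str}; couplings in bootstrap theory go back to \citet{BF}. The converse results rest on explicit contaminations. As in the bootstrap robustness results cited above, we study the bootstrap distribution of the estimator itself. We make no claim about its $\sqrt n$-rescaled version.

Section \ref{sec:main} gives the definitions. Section \ref{sec:reg} contains the main result, Theorem \ref{th:main}, a criterion for a single operator, Theorem \ref{th:single}, and the result for estimators without an operator, Theorem \ref{th:transfer}. Section \ref{sec:block} deals with general resampling schemes, block bootstraps and support vector machines. The proofs are collected in Section \ref{sec:proofs}.

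\section{Qualitative robustness for resampled estimators}\label{sec:main}

Let $\sZ$ and $H$ be Polish spaces with compatible, not necessarily complete, metrics $d_\sZ$ and $d_H$. We assume that $\sZ$ has at least two points. For a Polish space $\X$ with a given metric, $\M(\X)$ denotes the Polish space of Borel probability measures with the weak topology. It is metrized by
\[
\dBL(\mu,\nu)=\sup\Big\{\Big|\int f\,d\mu-\int f\,d\nu\Big| \;;\; \|f\|_{\textup{BL}}:=|f|_1+\|f\|_\infty\le1\Big\},
\]
where $|f|_1$ is the Lipschitz constant. For $\PN\in\M(\sZ^\N)$ with coordinate process $(Z_i)_{i\in\N}$, let $P^i$ be the law of $Z_i$ and $P_n$ the law of $\W_n=(Z_1,\dots,Z_n)$. For samples $\w=(z_1,\dots,z_n)$ and $\bv=(v_1,\dots,v_n)$ we use the metric of \citet{BFY},
\[
d_n(\w,\bv)=\inf\big\{t>0\;;\;\sharp\{i: d_\sZ(z_i,v_i)\ge t\}\le tn\big\}\le 1,
\]
which allows both rounding errors and gross errors. It induces the product topology. It is bounded above by the $p$-product metrics also considered in \citet{Str}, so our positive results hold for those metrics too.

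A \emph{resampling scheme} is a sequence of random probability vectors $\xi_n=(\xi_{n1},\dots,\xi_{nn})$, independent of the data; compare \citet{PW}. If a resample is drawn, $\xi_{ni}$ is the fraction of draws which select the index $i$. We write
\[
\xi_n(A)=\sum_{i\in A}\xi_{ni},\qquad \Pn_\w=\frac1n\sum_{i=1}^n\delta_{z_i},\qquad \Pn^*_\w=\sum_{i=1}^n\xi_{ni}\delta_{z_i}.
\]
A \emph{statistical operator} $S:\M(\sZ)\to H$ defines the estimators $S_n(\w)=S(\Pn_\w)$ and the bootstrap statistics $S_n^*(\w)=S(\Pn_\w^*)$. We always assume that $S_n^*(\w)$ is jointly measurable in $\w$ and $\xi_n$. This holds if $S$ is Borel measurable, and also if the weights are rational and all $S_m$, $m\in\N$, are measurable.

The \emph{bootstrap approximation} at the sample $\w$ is $B_n(\w)=\sL(S_n^*(\w))\in\M(H)$. The map $B_n$ is measurable by Fubini's theorem. We compare its laws under two distributions of the data by
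\[
\Delta_n(P_n,Q_n)=\dBL\big(P_n\circ B_n^{-1},\,Q_n\circ B_n^{-1}\big).
\]
This corresponds to $\dBL(\sL(\sL_{P_n^*}(S_n)),\sL(\sL_{Q_n^*}(S_n)))$ in \citet[Definition 2.1]{Str}, whose notion of robustness we adopt.

\begin{definition}
Let $\PN\in\mathcal P\subset\M(\sZ^\N)$. The bootstrap approximations are \emph{qualitatively robust at $\PN$ with respect to $\mathcal P$} if for each $\eps>0$ there are $\delta>0$ and $n_0\in\N$ such that
\begin{equation}\label{eq:rob}
\dBL(P_n,Q_n)<\delta\quad\Rightarrow\quad\Delta_n(P_n,Q_n)<\eps\qquad\text{for all } n\ge n_0,\ \QN\in\mathcal P.
\end{equation}
They are \emph{fully robust at $\PN$} if this holds for $\mathcal P=\M(\sZ^\N)$.
\end{definition}

Every element of $\M(\sZ^n)$ is the marginal of some process. Full robustness therefore means that \eqref{eq:rob} holds for all $Q_n\in\M(\sZ^n)$.

We call $\PN$ \emph{mean tight} if the sequence $\bar P_n=\frac1n\sum_{i=1}^nP^i$ is tight. A \emph{limit law} of $\PN$ is a weak limit $\Lambda\in\M(\M(\sZ))$ of a subsequence of $(\sL(\Pn_{\W_n}))_{n\in\N}$. Following \citet{SH}, the process is a \emph{weak} (\emph{strong}) \emph{Varadarajan process} with limit $P$ if $\Pn_{\W_n}\to P$ in probability (almost surely). Such processes are mean tight. So are all processes with identical marginals, all $\R^d$-valued processes with $\sup_i\E|Z_i|^p<\infty$ for some $p>0$, and all processes on a compact space.

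\subsection{Qualitative robustness for arbitrarily dependent processes}\label{sec:reg}

In this section the resampling scheme is \emph{regular}, by which we mean
\[
r_n:=\max_{A\subset\{1,\dots,n\}}\E\Big|\xi_n(A)-\frac{|A|}{n}\Big|\longrightarrow0,\qquad n\to\infty.
\]
Drawing $m$ indices, with or without replacement, gives $r_n\le1/(2\sqrt m)$ by the binomial and hypergeometric variance formulas. Hence Efron's bootstrap is regular, and so are the $m$-out-of-$n$ bootstrap and subsampling whenever $m\to\infty$. The Bayesian bootstrap of \citet{Rub} is regular because $\xi_n(A)$ has mean $|A|/n$ and variance at most $1/(4n)$. Block bootstraps with block length $o(n)$ are regular by Lemma \ref{le:block}.

\begin{theorem}\label{th:main}
Let the resampling scheme be regular, let $\PN\in\M(\sZ^\N)$, and let $C\subset\M(\sZ)$ be a Borel set. Then the following are equivalent.
\begin{enumerate}[(a)]
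\item For every Polish space $H$ and every statistical operator $S:\M(\sZ)\to H$ which is continuous at each point of $C$, the bootstrap approximations are fully robust at $\PN$.
\item $\PN$ is mean tight and $\Lambda(C)=1$ for every limit law $\Lambda$.
\end{enumerate}
Assume (b) and let $S$ be as in (a). If the weights are rational and all $S_m$ are continuous, then \eqref{eq:rob} holds with $n_0=1$. Without these two assumptions, \eqref{eq:rob} holds for some $n_0$ even if $\dBL(P_n,Q_n)$ is replaced by
\[
e_n(P_n,Q_n):=\dBL\big(\sL_{P_n}(\Pn_{\W_n}),\sL_{Q_n}(\Pn_{\W_n})\big)\le3\,\dBL(P_n,Q_n).
\]
\end{theorem}

The distance $e_n$ only sees the empirical measure. The last assertion thus covers contaminations which change the dependence structure completely. The two extreme choices of $C$ give the following.

\begin{corollary}\label{co:main}
Let the resampling scheme be regular and let $P\in\M(\sZ)$.
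\begin{enumerate}[(a)]
\item All operators which are continuous at $P$ have fully robust bootstrap approximations at $\PN$ if and only if the process is a weak Varadarajan process with limit $P$.
\item All continuous operators have fully robust bootstrap approximations at $\PN$ if and only if $\PN$ is mean tight.
\end{enumerate}
\end{corollary}

Part (a) contains \citet[Theorem 2.2]{Str}. It needs no total boundedness, no independence of either process, no almost sure convergence and no continuity of the estimators. Under the hypotheses of that theorem we obtain in addition $n_0=1$. The i.i.d.\ notion of \citet{CR} is covered as well, since coordinatewise coupling and Lemma \ref{le:metric} give $\dBL(P^{\otimes n},Q^{\otimes n})\le\sqrt{2\dBL(P,Q)}$.

\begin{remark}
The proofs in \citet{Str} draw a second sample of size $n$ from the resample and condition on the first stage. Our theorems also hold under this convention. The second stage leaves $\E\xi_{ni}$ unchanged and increases $r_n$ by at most $1/(2\sqrt n)$. Moreover, their proofs use $\Delta_n$ only through Lemma \ref{le:basic}, which is unaffected if $B_n$ is conditioned on a part of the resampling randomness.
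\end{remark}

Theorem \ref{th:main} characterizes processes. We next fix the operator. Continuity cannot be necessary without a side condition, since the bootstrap evaluates $S$ only at finitely supported measures. Condition (i) below is the bootstrap analogue of the consistency assumption in the classical converse of Hampel's theorem.

\begin{theorem}\label{th:single}
Let the resampling scheme be regular and let $\PN$ be mean tight. Assume one of the following.
\begin{enumerate}[(i)]
\item The weights are exchangeable, and for every $\mu\in\M(\sZ)$ we have $S_n^*(\W_n)\to S(\mu)$ in probability when the data are i.i.d.\ with law $\mu$.
\item Every $\mu\in\M(\sZ)$ is a limit of continuity points $\mu_j$ of $S$ with $S(\mu_j)\to S(\mu)$.
\end{enumerate}
Then the bootstrap approximations are fully robust at $\PN$ if and only if $S$ is continuous $\Lambda$-almost everywhere for every limit law $\Lambda$.
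\end{theorem}

\begin{example}\label{ex:median}
Let $(Z_i)_{i\in\N}$ be real valued and stationary, and let $M$ be the conditional law of $Z_1$ given the invariant $\sigma$-algebra. For every regular scheme, the bootstrap approximations of the lower sample median are fully robust if and only if $M$ has a unique median almost surely.
\end{example}

We now drop the operator. A sequence of measurable estimators $S_n:\sZ^n\to H$ is called \emph{robust at $\PN$} if \eqref{eq:rob} holds for all $Q_n\in\M(\sZ^n)$ with $\dBL(\sL_{P_n}(S_n),\sL_{Q_n}(S_n))$ in place of $\Delta_n(P_n,Q_n)$. If the scheme draws a resample $\w^*$ of size $n$, we put $S_n^*(\w)=S_n(\w^*)$ and define $B_n$ and $\Delta_n$ as before. That the bootstrap inherits the robustness of the estimator is asserted in \citet[Remark 2.3]{Str} within the setting of Theorem 2.2 there. It holds much more generally.

\begin{theorem}\label{th:transfer}
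Let $\PN$ be mean tight, and let the estimators $S_n:\sZ^n\to H$ be measurable, permutation invariant and robust at $\PN$. Then their bootstrap approximations are fully robust at $\PN$ for every regular scheme which draws resamples of size $n$.
\end{theorem}

The proof turns closeness in distribution into closeness in probability. This is the passage from robustness to weak resistance, which \citet{BFY} established for finite dimensional parameters. For a general space $H$, mean tightness and permutation invariance take the place of finite dimension. Neither assumption can be omitted.

\begin{example}\label{ex:counter}
In the following cases $\sZ$ carries the discrete metric and $H=[0,1]$. The estimators are robust, but Efron's bootstrap is not, even with respect to product measures.
\begin{enumerate}[(a)]
\item $\sZ=\N$, $Z_i=i$, and $S_n$ is the indicator that the sample has at most $(1-e^{-1})n-n^{3/4}$ distinct values.
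\item $\sZ=\{0,1\}$, $Z_i=i \bmod 2$, and $S_n$ is the indicator that both $\sum_iz_i\ge n/2+n^{3/4}$ and $\sharp\{i:z_i\ne i\bmod 2\}\ge n/4$.
\end{enumerate}
\end{example}

\subsection{Qualitative robustness for general resampling schemes and block bootstraps}\label{sec:block}

For operators which are continuous everywhere, the scheme need not be regular. It only must not give much weight to a small fixed set of indices. We call it \emph{diffuse} if
\[
\kappa(t):=\sup_{n\in\N}\;\max_{|A|\le tn}\E\,\xi_n(A)\longrightarrow0,\qquad t\downarrow0 .
\]
Regular schemes are diffuse, since $\kappa(t)\le t+\sup_{n\ge1/t}r_n$. So are all schemes for which, with some constant $c$,
\begin{equation}\label{eq:bal}
\E\,\xi_{ni}\le c/n\qquad\text{for all } 1\le i\le n.
\end{equation}
Put $\bar P_n^*=\sum_{i=1}^n(\E\xi_{ni})P^i$, and let $N_n$ be the number of positive weights in $\xi_n$.

\begin{theorem}\label{th:general}
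Let $\PN\in\M(\sZ^\N)$ and the resampling scheme be arbitrary.
\begin{enumerate}[(a)]
\item If the scheme is diffuse and $(\bar P_n^*)_{n\in\N}$ is tight, then every continuous operator has fully robust bootstrap approximations at $\PN$, with $n_0=1$.
\item Conversely, let every continuous operator $S:\M(\sZ)\to[0,1]$ have fully robust bootstrap approximations at $\PN$. Then the scheme is diffuse and, provided $N_n\to\infty$ in probability, $(\bar P^*_n)_{n\in\N}$ is tight. If $\PN$ is a product measure, robustness with respect to product measures suffices for these conclusions.
\item Assume \eqref{eq:bal} and $d_H(S(\mu),S(\nu))\wedge2\le\omega(\dBL(\mu,\nu))$ for all $\mu,\nu$, where $\omega$ is concave and nondecreasing on $[0,\infty)$. Then
\[
\Delta_n(P_n,Q_n)\le\omega\big(6c\,\dBL(P_n,Q_n)\big)\qquad\text{for all } n\in\N,\ P_n,Q_n\in\M(\sZ^n).
\]
\end{enumerate}
\end{theorem}

By a \emph{block bootstrap} we mean the moving block bootstrap of \citet{Kue} and \citet{LS} or the circular version of \citet{PR92}, with block length $b=b(n)\le n$, or the stationary bootstrap of \citet{PR94}, whose circular blocks have independent geometric lengths with mean $b$. The last block is cut so that the resample has size $n$.

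\begin{lemma}\label{le:block}
Every block bootstrap satisfies \eqref{eq:bal} with $c=2$, and $r_n\le2\sqrt{b(n)/n}$.
\end{lemma}

Since \eqref{eq:bal} implies $\bar P_n^*\le c\bar P_n$, we obtain at once:

\begin{corollary}\label{co:block}
Let $\PN$ be mean tight and let $S$ be continuous. Then every block bootstrap, with any sequence of block lengths, is fully robust at $\PN$ with $n_0=1$.
\end{corollary}

Stationary processes are mean tight, so this contains \citet[Theorems 2.6 and 2.7]{Str}. If $b(n)=o(n)$, the results of Section \ref{sec:reg} apply too, and continuity is only needed almost everywhere under the limit laws.

Finally we extend the result on support vector machines in \citet[Corollary 2.4]{Str}. Let $\sZ=\X\times\Y$ with $\X$ Polish and $\Y\subset\R$ closed, and let $H$ be the reproducing kernel Hilbert space of a bounded continuous kernel on $\X$. Let $L:\X\times\Y\times\R\to[0,\infty)$ be continuous, and convex and uniformly Lipschitz in its last argument. For $\lambda>0$ put
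\[
f_{\mu,\lambda}=\arg\min_{f\in H}\int\big(L(x,y,f(x))-L(x,y,0)\big)\,d\mu(x,y)+\lambda\|f\|_H^2 .
\]
By \citet[Section 3]{HC}, $\mu\mapsto f_{\mu,\lambda}$ is a well defined continuous map from $\M(\sZ)$ to $(H,\|\cdot\|_H)$.

\begin{corollary}\label{co:svm}
Let $\PN$ be mean tight, assume \eqref{eq:bal}, and let $0<\lambda_n\to\lambda_0>0$. Then the bootstrap approximations $B_n(\w)=\sL(f_{\Pn^*_\w,\lambda_n})$ are fully robust at $\PN$ with $n_0=1$.
\end{corollary}

\section{Proofs}\label{sec:proofs}

We use Prohorov's theorem, the portmanteau theorem, and three standard facts for a Polish space with a compatible metric $d$.
\begin{enumerate}[(F1)]
\item For jointly defined random elements, $\dBL(\sL(X),\sL(Y))\le\E[d(X,Y)\wedge2]$.
\item If $d\le2$, any two laws $\mu,\nu$ have a coupling with $\E\, d(X,Y)\le2\dBL(\mu,\nu)$. This is the Kantorovich--Rubinstein theorem \citep[Theorem 11.8.2]{Dud}, because a $1$-Lipschitz function has $\|\cdot\|_{\textup{BL}}\le2$ after subtraction of a constant.
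\item The laws of random probability measures $M_k$ are tight if and only if their means $\E M_k$ are tight; see \citet{Szn}. Indeed, if $K_j$ are compact with $\sup_k\E M_k(K_j^c)\le\eta4^{-j}$, then $M_k$ lies in the compact set $\{\mu:\mu(K_j^c)\le2^{-j}\text{ for all }j\ge1\}$ with probability at least $1-\eta$. The converse holds because compact sets of measures are tight.
\end{enumerate}
In particular, $\PN$ is mean tight if and only if the laws of $\Pn_{\W_n}$ are tight. Coupled data sets are always resampled with the same weights, which are independent of the pair. We write $\textup{Lip}$ for the set of $1$-Lipschitz functions $f:H\to[0,1]$.

\subsection{Proofs of Section \ref{sec:reg}}

The first four lemmas give the positive results.

\begin{lemma}\label{le:basic}
For every coupling $(\W,\V)$ of $P_n$ and $Q_n$ and every $f\in\textup{Lip}$,
\[
\tfrac13\big|\E f(S_n^*(\W))-\E f(S_n^*(\V))\big|\le\Delta_n(P_n,Q_n)\le\E\big[d_H(S_n^*(\W),S_n^*(\V))\wedge2\big].
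\]
\end{lemma}

\begin{pf}{Proof}
The function $\nu\mapsto\int f\,d\nu$ on $\M(H)$ is bounded by $1$ and $2$-Lipschitz. This gives the first inequality. For the second, apply (F1) in $\M(H)$ and then, conditionally on $(\W,\V)$, in $H$.
\end{pf}

For $\w,\bv\in\sZ^n$ let $\bv[\w]$ be the rearrangement of $\bv$ which is closest to $\w$ in $d_n$. Ties are broken by a fixed order of the permutations, so $\bv[\w]$ is measurable in $(\w,\bv)$.

\begin{lemma}\label{le:metric}
Let $\rho_n(\w,\bv)=\frac1n\sum_i(d_\sZ(z_i,v_i)\wedge2)$. Then $d_n^2\le\rho_n\le3d_n$, and
\[
\dBL(\Pn_\w,\Pn_\bv)\le3d_n(\w,\bv),\qquad d_n(\w,\bv[\w])\le\sqrt{2\dBL(\Pn_\w,\Pn_\bv)}.
\]
In particular $e_n(P_n,Q_n)\le3\dBL(P_n,Q_n)$.
\end{lemma}

\begin{pf}{Proof}
If $0<t<d_n$, more than $tn$ of the coordinate distances are at least $t$, so $\rho_n\ge t^2$. If $t>d_n$, at most $tn$ of them are, so $\rho_n\le3t$. By (F1), $\dBL(\Pn_\w,\Pn_\bv)\le\rho_n(\w,\bv)$.

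By (F2) for the metric $d_\sZ\wedge2$, there is a coupling of $\Pn_\w$ and $\Pn_\bv$ with $\E[d_\sZ(X,Y)\wedge2]\le2\dBL(\Pn_\w,\Pn_\bv)$. It can be represented by a doubly stochastic matrix, and by Birkhoff's theorem this matrix is a mixture of permutation matrices. Hence some rearrangement $\bv'$ of $\bv$ has $d_n(\w,\bv')^2\le\rho_n(\w,\bv')\le2\dBL(\Pn_\w,\Pn_\bv)$.
\end{pf}

\begin{lemma}\label{le:cont}
Let $X_k,Y_k,Y_k'$ be random elements of a Polish space $(\X,d)$ such that $\sL(X_k)\to\Lambda$ and $d(X_k,Y_k)+d(X_k,Y_k')\to0$ in probability. Let $T:\X\to H$ be continuous $\Lambda$-almost everywhere, with $T(Y_k)$ and $T(Y_k')$ measurable. Then $d_H(T(Y_k),T(Y_k'))\to0$ in probability.
\end{lemma}

\begin{pf}{Proof}
Fix $\eps>0$. Let $G_\eta$ be the set of all $x$ such that $T$ maps some open ball around $x$ of radius larger than $\eta$ to a set of diameter at most $\eps$. The sets $G_\eta$ are open and increase, as $\eta\downarrow0$, to a set containing all continuity points. If $X_k\in G_\eta$ and $Y_k,Y_k'$ are within $\eta$ of $X_k$, then $d_H(T(Y_k),T(Y_k'))\le\eps$. The portmanteau theorem gives
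\[
\limsup_k\Pr\big(d_H(T(Y_k),T(Y_k'))>\eps\big)\le1-\Lambda(G_\eta),
\]
and the right side tends to $0$ as $\eta\downarrow0$.
\end{pf}

\begin{lemma}\label{le:reg}
Let the scheme be regular and let $n_k\to\infty$.
\begin{enumerate}[(a)]
\item If $\V_k$ are random samples of size $n_k$ and the laws of $\Pn_{\V_k}$ are tight, then $\E\,\dBL(\Pn^*_{\V_k},\Pn_{\V_k})\to0$.
\item Let $\PN$ be mean tight and let $Q^{(k)}\in\M(\sZ^{n_k})$ satisfy $e_{n_k}(P_{n_k},Q^{(k)})\to0$. Then there are couplings $(\W_{n_k},\V_k)$ of $P_{n_k}$ and $Q^{(k)}$ such that
\[
\E\,\dBL(\Pn_{\W_{n_k}},\Pn^*_{\W_{n_k}})+\E\,\dBL(\Pn_{\W_{n_k}},\Pn^*_{\V_k})\longrightarrow0 .
\]
\end{enumerate}
\end{lemma}

\begin{pf}{Proof}
(a) Fix $\eta>0$. By (F3) there is a compact $K\subset\sZ$ with $\E\,\Pn_{\V_k}(K^c)\le\eta$ for all $k$. Partition $K$ into Borel sets $K_1,\dots,K_J$ of diameter at most $\eta$, and put $K_0=K^c$. For $\bv\in\sZ^n$ let $A_j=\{i:v_i\in K_j\}$. Replace a function with $\|f\|_{\textup{BL}}\le1$ by one of its values on each of $K_1,\dots,K_J$ and by $0$ on $K_0$. This shows
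\[
\dBL(\Pn^*_\bv,\Pn_\bv)\le2\eta+\xi_n(A_0)+\frac{|A_0|}n+\sum_{j=1}^J\Big|\xi_n(A_j)-\frac{|A_j|}n\Big| .
\]
As the weights are independent of the data, $\E\,\dBL(\Pn^*_{\V_k},\Pn_{\V_k})\le4\eta+(J+1)r_{n_k}$.

(b) Couple the two empirical measures by (F2), and draw the samples from their regular conditional distributions given the empirical measures. Then $\E\,\dBL(\Pn_{\W_{n_k}},\Pn_{\V_k})\to0$. The laws of $\Pn_{\W_{n_k}}$ are relatively compact. Hence so are those of $\Pn_{\V_k}$, and both sequences are tight. Now apply (a) to both and use the triangle inequality.
\end{pf}

The next two lemmas construct the contaminations for the converse results. Given $S$ and the scheme, call $\mu\in\M(\sZ)$ \emph{attainable} if there are $\bv_n\in\sZ^n$, $n\in\N$, with
\[
\Pn_{\bv_n}\to\mu\qquad\text{and}\qquad\max_{\bv'}\E\big[d_H(S_n^*(\bv'),S(\mu))\wedge1\big]\to0,
\]
where $\bv'$ runs through the rearrangements of $\bv_n$. For a regular scheme every continuity point of $S$ is attainable. To see this, choose $\bv_n$ with $\Pn_{\bv_n}\to\mu$, which is possible by Varadarajan's theorem \citep[Theorem 11.4.1]{Dud}, and apply Lemma \ref{le:reg}(a) to the maximizing rearrangements.

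\begin{lemma}\label{le:disc}
Assume that every $\mu\in\M(\sZ)$ is a limit of attainable points $\mu_j$ with $S(\mu_j)\to S(\mu)$. If the bootstrap approximations are fully robust at $\PN$, then $S$ is continuous $\Lambda$-almost everywhere for every limit law $\Lambda$.
\end{lemma}

\begin{pf}{Proof}
Suppose that the conclusion fails for $\Lambda=\lim_k\sL(\Pn_{\W_{n_k}})$. The operator $S$ is continuous at a point if and only if $d_H(S(\cdot),h)\wedge1$ is continuous there for all $h$ in a countable dense subset of $H$. The oscillation of a function is upper semicontinuous, hence measurable. By inner regularity there are therefore $f\in\textup{Lip}$, $\eps>0$ and a compact $K\subset\M(\sZ)$ with $\Lambda(K)>\eps$, such that the oscillation of $f\circ S$ exceeds $\eps$ at each point of $K$.

Fix $t>0$ and cover $K$ by open balls $U_1,\dots,U_J$ of radius $t$ centred in $K$. Let $U$ be their union. Each $U_j$ contains points $\nu_j^+,\nu_j^-$ with $f(S(\nu_j^+))-f(S(\nu_j^-))>\eps$. By assumption we may take them to be attainable, with corresponding samples $\bv_{j,n}^\pm$. For large $n$ the empirical measures of $\bv_{j,n}^\pm$ lie in $U_j$ for all $j$. Define
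\[
T_n^\pm(\w)=\begin{cases}\bv_{j,n}^\pm[\w]&\text{if $j$ is the first index with }\Pn_\w\in U_j,\\ \w&\text{if }\Pn_\w\notin U,\end{cases}
\]
and let $Q_n^\pm$ be the law of $T_n^\pm(\W_n)$. Lemma \ref{le:metric} gives $d_n(\w,T_n^\pm(\w))\le2\sqrt t$, so $\dBL(P_n,Q_n^\pm)\le2\sqrt t$. On the other hand, attainability yields for large $n$
\[
\E f\big(S_n^*(T_n^+(\W_n))\big)-\E f\big(S_n^*(T_n^-(\W_n))\big)\ge\eps\Pr(\Pn_{\W_n}\in U).
\]
Since $U$ is open and $\Lambda(U)>\eps$, the right side exceeds $\eps^2$ for $n=n_k$ and large $k$. By Lemma \ref{le:basic}, one of the numbers $\Delta_n(P_n,Q_n^\pm)$ is then at least $\eps^2/6$. As $t$ was arbitrary, this contradicts full robustness.
\end{pf}

\begin{lemma}\label{le:tight}
Let the scheme be arbitrary with $N_n\to\infty$ in probability, and assume that $(\bar P_n^*)_{n\in\N}$ is not tight. Then there is a continuous $S:\M(\sZ)\to[0,1]$ whose bootstrap approximations are not fully robust at $\PN$. If $\PN$ is a product measure, they are not robust with respect to product measures.
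\end{lemma}

\begin{pf}{Proof}
Let $d'$ be a complete compatible metric on $\sZ$. The associated bounded Lipschitz metric $\beta$ on $\M(\sZ)$ is complete \citep[Corollary 11.5.5]{Dud}. The random measure $M_n=\Pn^*_{\W_n}$ has mean $\bar P_n^*$, so by (F3) the laws of the $M_n$ are not tight.

\emph{Step 1: separated sets.} There is $\eps>0$ such that, for every nonempty compact $K\subset\M(\sZ)$, we have $\Pr(\beta(M_n,K)>3\eps)>\eps$ for infinitely many $n$. Otherwise, for every $\eps$ some compact set would satisfy the reverse inequality for all large $n$, and after enlargement for all $n$. The intersection of the closed $3\eps$-neighbourhoods of these sets over $\eps=\eta2^{-j}$, $j\ge1$, would be closed and totally bounded, hence compact. It would contain each $M_n$ with probability at least $1-\eta$, contradicting the lack of tightness.

By induction and inner regularity we find $n_1<n_2<\dots$ and compact sets $K_k$, at mutual $\beta$-distance at least $3\eps$, with $\Pr(M_{n_k}\in K_k)>\eps$. The functions $\varphi_k=(1-\beta(\cdot,K_k)/\eps)^+$ have supports at mutual distance at least $\eps$.

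\emph{Step 2: the contamination.} Since $N_n\to\infty$ in probability, there are $t_k\in(0,1)$ with $t_k\to0$ and $\E(1-t_k)^{N_{n_k}}\to0$. Choose a nonempty compact set $D_k\subset\sZ$ which contains all of $Z_1,\dots,Z_{n_k}$ with probability at least $1-1/k$. The space $\sZ$ is not compact, so there is $x_k\notin D_k$. Form $\V_k$ from $\W_{n_k}$ by replacing each coordinate by $x_k$ with probability $t_k$, independently of everything else. This preserves independence of the coordinates. With $M_k'=\Pn^*_{\V_k}$ we have
\[
\dBL(P_{n_k},\sL(\V_k))\le t_k,\qquad\E\,\beta(M_{n_k},M_k')\le2t_k,\qquad\Pr\big(M_k'(\{x_k\})>0\big)\to1 .
\]
Put $g_k(\mu)=\min\{1,c_k\int(d'(z,D_k)\wedge1)\,d\mu(z)\}$. This function is continuous, and $\E g_k(M_{n_k})\le1/k$. By monotone convergence the constants $c_k$ can be chosen so large that $\E g_k(M_k')\to1$.

\emph{Step 3: the operator.} Let $a_{kj}=\E(\varphi_jg_j)(M_k')-\E(\varphi_jg_j)(M_{n_k})$. Then $\sum_j|a_{kj}|\le2$, and
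\[
a_{kk}\ge\E\varphi_k(M_{n_k})-\frac{2t_k}\eps-\E\big(1-g_k(M_k')\big)-\frac1k\ge\frac\eps2
\]
for large $k$. Let $s_1,s_2,\dots$ be independent and uniform on $\{0,1\}$. Changing $s_k$ changes $\sum_js_ja_{kj}$ by $a_{kk}$ in absolute value. So for large $k$ the event $|\sum_js_ja_{kj}|\ge\eps/4$ has probability at least $1/2$. Hence there is a fixed sequence $(s_j)$ for which it occurs for infinitely many $k$. The operator $S=\sum_js_j\varphi_jg_j$ is continuous with values in $[0,1]$, because the supports are separated. Lemma \ref{le:basic} gives $\Delta_{n_k}(P_{n_k},\sL(\V_k))\ge\eps/12$ for infinitely many $k$, although $t_k\to0$.
\end{pf}

\begin{pf}{Proof of Theorem \ref{th:main}}
\emph{(b) implies (a).} We prove the stronger assertion with $e_n$. If it fails, there are $\eps>0$, $n_k\to\infty$ and $Q^{(k)}\in\M(\sZ^{n_k})$ with
\[
e_{n_k}(P_{n_k},Q^{(k)})\to0,\qquad\Delta_{n_k}(P_{n_k},Q^{(k)})\ge\eps .
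\]
By mean tightness we may assume that $\sL(\Pn_{\W_{n_k}})$ converges to a limit law $\Lambda$. Then $S$ is continuous $\Lambda$-almost everywhere. Take the couplings of Lemma \ref{le:reg}(b), and apply Lemma \ref{le:cont} with $X_k=\Pn_{\W_{n_k}}$, $Y_k=\Pn^*_{\W_{n_k}}$ and $Y_k'=\Pn^*_{\V_k}$. We obtain $d_H(S^*_{n_k}(\W_{n_k}),S^*_{n_k}(\V_k))\to0$ in probability. By Lemma \ref{le:basic}, $\Delta_{n_k}(P_{n_k},Q^{(k)})\to0$, a contradiction.

\emph{Small sample sizes.} Let the weights be rational and all $S_m$ continuous. Fix $n$ and let $\dBL(P_n,Q^{(k)})\to0$. By (F2) there are couplings whose $d_n$-distance tends to $0$ in probability. For each fixed value of $\xi_n$ the map $\w\mapsto S_n^*(\w)$ has the form $S_m(z_{i_1},\dots,z_{i_m})$ and is continuous. Lemma \ref{le:cont} on $\sZ^n$, dominated convergence with respect to $\xi_n$, and Lemma \ref{le:basic} give $\Delta_n(P_n,Q^{(k)})\to0$. So the finitely many $n<n_0$ are covered by decreasing $\delta$.

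\emph{(a) implies mean tightness.} First, $N_n\to\infty$ in probability. Indeed, let $A$ be a uniformly distributed subset of $\{1,\dots,n\}$, independent of $\xi_n$, and let $\ell<n$. Given $\xi_n$ with $N_n\le\ell$, the set $A$ misses all positive weights with probability at least $2^{-\ell}$. Given also this event, $|A|$ has mean at least $(n-\ell)/2$. Thus
\[
r_n\ge2^{-\ell}\,\frac{n-\ell}{2n}\,\Pr(N_n\le\ell).
\]
Second, with $A_n=\{i:\E\xi_{ni}>1/n\}$, every Borel set $D\subset\sZ$ satisfies
\[
|\bar P_n^*(D)-\bar P_n(D)|\le\E\xi_n(A_n)-|A_n|/n\le r_n.
\]
By (a) and Lemma \ref{le:tight} the sequence $(\bar P_n^*)$ is tight. Hence so is $(\bar P_n)$.

\emph{(a) implies $\Lambda(C)=1$.} Suppose $\Lambda(C)<1$. As $\sZ$ has at least two points, every nonempty open subset of $\M(\sZ)$ contains a nontrivial segment and is uncountable. So there is a countable dense set $E\subset\M(\sZ)$ with $\Lambda(E)=0$. Choose a compact set $K$, disjoint from $C\cup E$, with $\Lambda(K)>0$.

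For each $k$ take a finite $1/k$-net in $K$. Within distance $1/k$ of each net point choose two distinct points of $E$ which have not been chosen before. Put one into a set $F$ and the other into a set $G$. Then $F$, $G$ and $K$ are disjoint, and the closures of $F$ and $G$ are $F\cup K$ and $G\cup K$. Define the Borel operator
\[
S(\mu)=\frac{\dBL(\mu,F)}{\dBL(\mu,F)+\dBL(\mu,G)}\quad\text{for }\mu\notin K,\qquad S(\mu)=0\quad\text{for }\mu\in K.
\]
It is continuous at every point outside $K$, in particular at every point of $C$. Each point of $K$ is a limit of points of $F$, which are continuity points with $S=0$. So the assumption of Lemma \ref{le:disc} holds. Since $S=1$ on $G$, the operator is discontinuous at every point of $K$. By that lemma its bootstrap approximations are not fully robust, which contradicts (a).
\end{pf}

\begin{pf}{Proof of Corollary \ref{co:main}}
Take $C=\{P\}$ and $C=\M(\sZ)$, respectively. For $C=\{P\}$, condition (b) of Theorem \ref{th:main} says that the laws of $\Pn_{\W_n}$ are tight with the single limit point $\delta_P$. This is equivalent to $\Pn_{\W_n}\to P$ in probability.
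\end{pf}

\begin{pf}{Proof of Theorem \ref{th:single}}
The continuity points of $S$ form a $G_\delta$-set $C$, so sufficiency follows from Theorem \ref{th:main}. For necessity we check the assumption of Lemma \ref{le:disc}. Under (ii) it holds because continuity points are attainable. Under (i), for i.i.d.\ data with law $\mu$,
\[
\E\big[\dBL(\Pn_{\W_n},\mu)+\big(d_H(S_n^*(\W_n),S(\mu))\wedge1\big)\big]\to0 .
\]
By Fubini's theorem the same holds with suitable deterministic samples $\bv_n$ in place of $\W_n$. By exchangeability, rearranging $\bv_n$ does not change the law of $S_n^*(\bv_n)$. So every $\mu$ is attainable.
\end{pf}

\begin{pf}{Proof of Example \ref{ex:median}}
The ergodic theorem gives $\Pn_{\W_n}\to M$ almost surely; see \citet[Proposition 6]{FFV}. So $\sL(M)$ is the only limit law. The lower median $S(\mu)=\inf\{x:\mu((-\infty,x])\ge1/2\}$ is Borel measurable, and by the portmanteau theorem it is continuous at laws with a unique median. Suppose the medians of $\mu$ form an interval $[a,b]$ with $a<b$. For $0<t<1$ the laws $(1-t)\mu+t\delta_a$ and $(1-t)\mu+t\delta_b$ have the unique medians $a=S(\mu)$ and $b$. Thus $S$ is discontinuous at $\mu$, and condition (ii) of Theorem \ref{th:single} holds.
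\end{pf}

\begin{pf}{Proof of Theorem \ref{th:transfer}}
Call a random sample $\V$ of size $n$, defined jointly with $\W_n$, \emph{$\tau$-close} if $\E\,\dBL(\Pn_{\W_n},\Pn_\V)\le\tau$.

\emph{Step 1.} For every $\eps>0$ there are $\tau>0$ and $n_0$ such that, for $n\ge n_0$ and every $\tau$-close $\V$,
\begin{equation}\label{eq:lip}
\sup_{f\in\textup{Lip}}\E\big|f(S_n(\W_n))-f(S_n(\V))\big|\le\eps .
\end{equation}
Indeed, $S_n(\V)=S_n(\V[\W_n])$, and $\E\,d_n(\W_n,\V[\W_n])\le\sqrt{2\tau}$ by Lemma \ref{le:metric} and Jensen's inequality. So the robustness of $(S_n)$ provides $\tau$ and $n_0$ such that $|\E f(S_n(\W_n))-\E f(S_n(\V))|\le\eps/2$ for all $n\ge n_0$, all $f\in\textup{Lip}$ and all $\tau$-close $\V$. Given $f$ and $\V$, let $\V^+$ be the one of $\W_n,\V$ at which $f\circ S_n$ is larger (take $\W_n$ in case of a tie), and let $\V^-$ be the other. Both are $\tau$-close. The expectation in \eqref{eq:lip} equals $\E f(S_n(\V^+))-\E f(S_n(\V^-))$, which is at most $\eps$.

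\emph{Step 2.} Write $\bar d=d_H\wedge1$. For every $\eps>0$ there is $J\in\N$ such that, for all large $n$, there are points $h_{n1},\dots,h_{nJ}\in H$ with
\begin{equation}\label{eq:net}
\E\min_{j\le J}\bar d(S_n(\W_n),h_{nj})\le\eps .
\end{equation}
Take $\tau$ from Step 1 and a compact $K\subset\M(\sZ)$ with $\sup_n\Pr(\Pn_{\W_n}\notin K)\le\tau/4$. Partition $\M(\sZ)$ into $J$ Borel cells, one of which is $K^c$, while the others have diameter at most $\tau/2$. For each cell which contains the empirical measure of some sample of size $n$, fix one such sample. Let $h_{n1},\dots,h_{nJ}$ list the values of $S_n$ at these samples, with repetitions if necessary. The sample $\V$ fixed for the cell of $\Pn_{\W_n}$ is $\tau$-close. The function $f=\min_j\bar d(\cdot,h_{nj})$ belongs to $\textup{Lip}$ and vanishes at $S_n(\V)$. So \eqref{eq:lip} gives \eqref{eq:net}.

\emph{Step 3.} Let $n_k\to\infty$, and let $\mathbf U_k$ be $\tau_k$-close samples of size $n_k$ with $\tau_k\to0$. We claim that
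\begin{equation}\label{eq:res}
\E\,\bar d\big(S_{n_k}(\W_{n_k}),S_{n_k}(\mathbf U_k)\big)\to0 .
\end{equation}
Fix $\eps$, take the points of Step 2, and put $f_{nj}=\bar d(\cdot,h_{nj})\in\textup{Lip}$. For all $x,y\in H$ the triangle inequality gives
\[
\bar d(x,y)\le2\min_{j\le J}f_{nj}(x)+\sum_{j=1}^J|f_{nj}(x)-f_{nj}(y)| .
\]
Insert $n=n_k$, $x=S_{n_k}(\W_{n_k})$ and $y=S_{n_k}(\mathbf U_k)$. Since $J$ is fixed and Step 1 is uniform in $f$, the expectation of the sum tends to $0$. So the upper limit in \eqref{eq:res} is at most $2\eps$, which proves the claim.

Finally, let $n_k\to\infty$ and $\dBL(P_{n_k},Q^{(k)})\to0$. Under the couplings of Lemma \ref{le:reg}(b), Step 3 applies to both resamples, $\mathbf U_k=\W_{n_k}^*$ and $\mathbf U_k=\V_k^*$. Hence $d_H(S_{n_k}(\W_{n_k}^*),S_{n_k}(\V_k^*))\to0$ in probability. Lemma \ref{le:basic} gives $\Delta_{n_k}(P_{n_k},Q^{(k)})\to0$, and full robustness follows.
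\end{pf}

\begin{pf}{Proof of Example \ref{ex:counter}}
In both cases $P_n=\delta_{\w^0}$ for a fixed sample $\w^0$, and $S_n(\w)=0$ whenever $d_n(\w,\w^0)<1/4$. By (F2), $Q_n(S_n=1)\le8\dBL(P_n,Q_n)$, so the estimators are robust. For $0<t<1$ let $\w^t$ arise from $\w^0$ by setting the first $\lfloor tn\rfloor$ coordinates to $1$. Then $d_n(\w^0,\w^t)\le t$. By Lemma \ref{le:basic} it suffices to show that $S_n^*(\w^0)\to0$ and $S_n^*(\w^t)\to1$ in probability.

(a) The number of distinct indices drawn from a set $A$ has mean $|A|(1-(1-1/n)^n)=(1-e^{-1})|A|+O(1)$. It is a sum of negatively correlated indicators, so its variance is at most $n$. Apply Chebyshev's inequality with $A=\{1,\dots,n\}$ and with $A=\{\lfloor tn\rfloor+1,\dots,n\}$.

(b) The resample consists of i.i.d.\ Bernoulli variables with mean $1/2+O(1/n)$ under $\w^0$ and $(1+t)/2+O(1/n)$ under $\w^t$. In both cases the fraction of disagreements with $\w^0$ tends to $1/2$ in probability. Chebyshev's inequality for the sum gives the claim.
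\end{pf}

\subsection{Proofs of Section \ref{sec:block}}

\begin{pf}{Proof of Theorem \ref{th:general}}
By (F1), all $\w,\bv\in\sZ^n$ satisfy
\begin{equation}\label{eq:contr}
\E\,\dBL(\Pn^*_\w,\Pn^*_\bv)\le\sum_{i=1}^n(\E\xi_{ni})\big(d_\sZ(z_i,v_i)\wedge2\big).
\end{equation}

(a) If the assertion fails, there are $\eps>0$, integers $n_k\ge1$ and laws $Q^{(k)}$ with $\delta_k:=\dBL(P_{n_k},Q^{(k)})\to0$ and $\Delta_{n_k}(P_{n_k},Q^{(k)})\ge\eps$. By (F2) choose couplings with $\E\,d_{n_k}(\W_{n_k},\V_k)\le2\delta_k$. If $d_n(\w,\bv)<t$, the right side of \eqref{eq:contr} is at most $t+2\kappa(t)$. By Markov's inequality,
\[
\E\,\dBL(\Pn^*_{\W_{n_k}},\Pn^*_{\V_k})\le t+2\kappa(t)+4\delta_k/t\qquad\text{for all }t>0.
\]
As the scheme is diffuse, the left side tends to $0$. By (F3) we may assume that $\Pn^*_{\W_{n_k}}$ converges in law. Apply Lemma \ref{le:cont} with $X_k=Y_k=\Pn^*_{\W_{n_k}}$ and $Y_k'=\Pn^*_{\V_k}$. Lemma \ref{le:basic} then gives $\Delta_{n_k}(P_{n_k},Q^{(k)})\to0$, a contradiction.

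(b) Tightness follows from Lemma \ref{le:tight}. Suppose that the scheme is not diffuse. Then there are $\eps>0$ and sets $A_k\subset\{1,\dots,n_k\}$ with $|A_k|\le n_k/k$ and $\E\xi_{n_k}(A_k)\ge\eps$. The sets are nonempty, so $n_k\ge k$. Take $x\ne y$ in $\sZ$ and a continuous $g:\sZ\to[0,1]$ with $g(x)=0$ and $g(y)=1$. Put $S(\mu)=\int g\,d\mu$. Replace all observations with index in $A_k$ by $x$, or all of them by $y$. This yields two laws within distance $1/k$ of $P_{n_k}$, which are product measures if $\PN$ is. The expectations of $S_{n_k}^*$ under these laws differ by $\E\xi_{n_k}(A_k)\ge\eps$. By Lemma \ref{le:basic}, one of the laws, say $Q^{(k)}$, has $\Delta_{n_k}(P_{n_k},Q^{(k)})\ge\eps/6$. This contradicts robustness.

(c) Choose a coupling with $\E\,d_n(\W,\V)\le2\dBL(P_n,Q_n)$. By \eqref{eq:contr} and Lemma \ref{le:metric},
\[
\E\,\dBL(\Pn^*_\W,\Pn^*_\V)\le c\,\E\rho_n(\W,\V)\le6c\,\dBL(P_n,Q_n).
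\]
The assertion follows from Lemma \ref{le:basic} and Jensen's inequality.
\end{pf}

\begin{pf}{Proof of Lemma \ref{le:block}}
Let $b_1,b_2,\dots$ be the lengths of the blocks actually used, so that $\sum_jb_j=n$. Given these lengths, $\xi_n(A)$ is a sum of independent variables with values in $[0,b_j/n]$. Its conditional variance is therefore at most $\sum_jb_j^2/(4n^2)$. For a fixed block length, $\sum_jb_j^2\le nb$. For the stationary bootstrap, two positions $s,t$ lie in the same block with probability $(1-1/b)^{|s-t|}$, so $\E\sum_jb_j^2\le2nb$.

For the circular and the stationary bootstrap, every resampled index is uniform on $\{1,\dots,n\}$ given the lengths. Hence $\E\xi_{ni}=1/n$ and $r_n\le\sqrt{b/(2n)}$.

For the moving block bootstrap, every resampled index is uniform on a set of $n-b+1$ indices. Hence $|\E\xi_n(A)-|A|/n|\le b/n$ and $r_n\le\frac12\sqrt{b/n}+b/n\le2\sqrt{b/n}$. If $b\le n/2$, then $\E\xi_{ni}\le1/(n-b+1)\le2/n$. If $b>n/2$, at most two blocks are used, so $\xi_{ni}\le2/n$.
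\end{pf}

\begin{pf}{Proof of Corollary \ref{co:svm}}
Let $a$ be the Lipschitz constant of $L$ times the square root of the supremum of the kernel. Comparison with $f=0$ gives $\|f_{\mu,\lambda}\|_H\le a/\lambda$. By strong convexity, the objective function at $f$ exceeds its minimum by at least $\lambda\|f-f_{\mu,\lambda}\|_H^2$. Adding this inequality for $\lambda_n$ at $f_{\mu,\lambda_0}$ and for $\lambda_0$ at $f_{\mu,\lambda_n}$, we get
\[
(\lambda_n+\lambda_0)\|f_{\mu,\lambda_n}-f_{\mu,\lambda_0}\|_H^2\le(\lambda_n-\lambda_0)\big(\|f_{\mu,\lambda_0}\|_H^2-\|f_{\mu,\lambda_n}\|_H^2\big).
\]
Hence $\gamma_n:=\sup_\mu\|f_{\mu,\lambda_n}-f_{\mu,\lambda_0}\|_H\to0$. By (F1), replacing $\lambda_n$ by $\lambda_0$ changes $\Delta_n$ by at most $2\gamma_n$. So Theorem \ref{th:general}(a) for the operator $\mu\mapsto f_{\mu,\lambda_0}$ gives \eqref{eq:rob} for all large $n$. For each of the finitely many remaining $n$, apply the same theorem to $\mu\mapsto f_{\mu,\lambda_n}$, and take the smallest $\delta$.
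\end{pf}

\end{document}
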